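# Nearest Neighbor Clustering in High Dimensions: Exact Approximation Factors and Spherical Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor clustering samples $m$ seeds from $n$ data points and optimizes a clustering objective over the unions of their Voronoi cells. Its consistency theory concerns a fixed distribution. We determine what it guarantees uniformly over all distributions on $\mathbb R^d$ with support of diameter at most one, where $m\to\infty$, $m/n\to0$, and $d$ may depend on $n$. For the $K$-means objective, the smallest approximation factor that holds for every fixed $K$, in expectation and up to a vanishing additive error, is exactly $1+\beta+\sqrt{\beta^2+\beta}$. Here $\beta$ is the asymptotic squared minimum distance of the best spherical codes with of order $m$ points in $\mathbb R^d$. The factor equals $1$ if and only if $d=o(\log m)$, and it equals $3+\sqrt6$ if $d/\log m\to\infty$. It is unchanged if the seeds are drawn from the distribution by the $K$-means++ rule. For the normalized cut with Gaussian similarities and $d/\log m\to\infty$, no factor holds for all bandwidths, even with two clusters and the best seeds among the data.

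**Keywords:** clustering, high dimensions, lower bounds, approximation factors, spherical codes

## 1. Introduction

A natural way to make a clustering problem tractable is to cut the space into a few cells and to forbid clusterings that split a cell. Nearest neighbor clustering, introduced by Bubeck and von Luxburg (2009), uses the Voronoi cells of $m$ randomly chosen data points. There are then only $K^m$ ways to form $K$ clusters. With $m$ of order $\log n$, all of them can be examined in polynomial time. Bubeck and von Luxburg prove that this procedure is consistent for the $K$-means objective, the normalized cut and several other criteria. They propose it as a way of approximating hard optimization problems in which, unlike with local search or relaxation, the error stays under control.

Their bounds on the approximation error contain a constant that depends implicitly on the distribution. They therefore leave open how much control there is on a distribution we do not know in advance. The question is most pressing when the dimension is large compared with $\log m$, because the cells are then not small. For the polynomial-time algorithm this already happens when $d$ is large compared with $\log\log n$.

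Classification suggests what an answer might look like. The nearest neighbor classifier need not reach the Bayes risk, but asymptotically it stays within a factor of two (Cover and Hart, 1967). Is there such a factor for nearest neighbor clustering in high dimensions, and what is its value?

We answer this for the $K$-means objective and distributions with uniformly bounded support. Assume that $m\to\infty$ and $m/n\to0$, and allow an additive error that tends to zero uniformly. Then the factor $3+\sqrt6\approx5.45$ holds in expectation for every fixed $K$, whatever the dimension. If $d/\log m\to\infty$, no smaller factor holds for all $K$. More generally, for *every* joint behavior of $d$ and $m$, the best factor is an explicit function of how well $m$ points can be packed on the sphere in $\mathbb R^d$. The lower bound applies to all clusterings that are constant on the cells, so neither more data nor a better optimizer can remove it.

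In Section 2 we give an example on which every choice of seeds among the data fails, and then state the main theorem. Section 3 presents its two ingredients: an inequality for the cost of merging cells, and a distribution on which this inequality is asymptotically tight. Section 4 treats finite samples, growing $K$ and $K$-means++ seeds. Related work and open questions are discussed in Sections 5 and 6. All theorems are proved in the appendix.

## 2. Uniform (In)Consistency Results

Let $\mathcal P_d$ be the set of probability measures on $\mathbb R^d$ whose support has diameter at most $1$. For $X\sim P$ and a measurable clustering $f:\mathbb R^d\to\{1,\dots,K\}$, put
$$\mathrm{WSS}(f):=\min_{c_1,\dots,c_K}\mathbb E\|X-c_{f(X)}\|^2,\qquad W_K:=\min_f \mathrm{WSS}(f).$$
Equivalently, $W_K$ is the smallest value of $\mathbb E\|X-Y\|^2$ over random vectors $Y$ with at most $K$ values. Optimal centers exist in the convex hull of the support.

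A list of seeds $S=(S_1,\dots,S_m)$ defines Voronoi cells, with ties going to the seed of smallest index. Let $\mathcal F(S)$ be the set of clusterings that are constant on each cell, and let
$$A_K(S):=\min_{f\in\mathcal F(S)}\mathrm{WSS}(f).$$
Given an i.i.d. sample $X_1,\dots,X_n$, nearest neighbor clustering returns a minimizer $f_n$ of the empirical objective $\mathrm{WSS}_n$ over $\mathcal F(X_1,\dots,X_m)$. This is the algorithm in Figure 1 of Bubeck and von Luxburg (2009). Their consistency theorem for $K$-means adds a constraint on the cluster sizes, which we do not impose. Our lower bounds hold for every member of $\mathcal F(S)$, and hence also for the output of the constrained algorithm.

### 2.1 Inconsistency Example

We first show that high dimensions cause a difficulty which no choice of seeds among the data can avoid. Write $f_k$ for the indicator of cluster $k$, let $X'$ be an independent copy of $X$, and let $s(x,x')=\exp(-\|x-x'\|^2)$. The normalized cut is $\mathrm{Ncut}(f)=\sum_k\mathrm{cut}(f_k)/\mathrm{vol}(f_k)$, where
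$$\mathrm{cut}(f_k)=\mathbb E f_k(X)(1-f_k(X'))s(X,X'),\qquad \mathrm{vol}(f_k)=\mathbb E f_k(X)s(X,X').$$

**Example 1 (Two spheres)** *Let $U$ be uniform on the unit sphere of $\mathbb R^{d-1}$, and let $Y\in\{0,1\}$ be independent of $U$ with $\mathbb P(Y=1)=p\in(0,1)$. For positive numbers $\ell,\sigma_0,\sigma_1$ with $\ell^2+\sigma_0^2<\sigma_1^2$, let*
$$X=(\ell Y,\ \sigma_YU)\in\mathbb R^d.$$

**Theorem 1 (Failure of all seeds in the support)** *Let $K=2$, $0<\varepsilon<1$, $d\to\infty$ and $(\log m)/d\to0$. For each statement below, the parameters of Example 1 can be chosen, depending only on $\varepsilon$, so that the statement holds for all large $d$ and all lists $S$ of $m$ points of the support.*

1. *The partition into the two spheres has normalized cut at most $\varepsilon$. Every $f\in\mathcal F(S)$ with two clusters of positive mass has $\mathrm{Ncut}(f)\ge1-\varepsilon$.*
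2. *Every $f\in\mathcal F(S)$ has $\mathrm{WSS}(f)\ge(2-\varepsilon)W_2$.*

The support is bounded independently of $d$. Rescaling it to diameter one only replaces the bandwidth of $s$ by another constant. The value $1$ in the first statement is the normalized cut of a labeling by coin flips.

The mechanism is that almost every point, on either sphere, prefers any seed on the small sphere to any seed on the large one. The cell containing $X$ is then nearly independent of $Y$.

For $K$-means, the factor $2$ is the most that can be forced against arbitrary seeds, since one random point from each optimal cluster gives expected cost at most $2W_K$. Seeds drawn without knowledge of these clusters can do considerably worse, as we show next.

### 2.2 Main Result

Let $d$, $m$ and $K$ depend on $n$. We call a factor $\rho\ge1$ **valid** if
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_d}\big(\mathbb E\,\mathrm{WSS}(f_n)-\rho\,W_K\big)\le0. \tag{1}$$
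Validity of the factor $1$ is uniform consistency.

For $b>0$, let $M(d,b)$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise squared distances all exceed $b$. Such a set is called a spherical code. Define
$$\beta:=\inf\Big\{b>0:\ \frac{M(d_n,b)}{m_n}\to0\Big\},\qquad \rho(b):=1+b+\sqrt{b^2+b}.$$
Expanding the squared norm of the sum of the code vectors gives
$$M(d,b)\le b/(b-2)\qquad\text{for } b>2. \tag{2}$$
Hence $0\le\beta\le2$ whenever $m\to\infty$.

**Theorem 2 (Exact factor of nearest neighbor clustering)** *Assume that $m_n\to\infty$ and $m_n/n\to0$, and let $(d_n)$ be any sequence of dimensions.*

1. *For every fixed $K$, the factor $\rho(\beta)$ is valid.*
2. *For every $1\le\rho<\rho(\beta)$ there is a $K_0$ such that $\rho$ is not valid for any fixed $K\ge K_0$.*

The distributions in the second part change with $n$, as they must, since the algorithm is consistent for each fixed one. No regularity of the sequences is assumed. Classical bounds on codes make the factor more explicit.

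**Corollary 3 (Three regimes)** *Under the assumptions of Theorem 2, suppose that $(\log m)/d\to\gamma\in[0,\infty]$. Then*
$$2-2\sqrt{1-e^{-2\gamma}}\ \le\ \beta\ \le\ 2e^{-2\gamma}.$$
*The smallest factor valid for all fixed $K$ is therefore $3+\sqrt6$ if $\gamma=0$, is $1$ if $\gamma=\infty$, and lies strictly between these values otherwise. Whether or not the limit $\gamma$ exists, uniform consistency holds for all fixed $K$ if and only if $d=o(\log m)$.*

With $m$ of order $\log n$, the last condition reads $d=o(\log\log n)$. Even $m=2^d$ seeds leave a factor between $1.85$ and $2.37$.

## 3. Merging Voronoi Cells: General Theory

### 3.1 The Cost of Merging

The upper bound rests on an inequality that holds for every partition.

**Theorem 4 (Merging inequality)** *Let $P$ have bounded support. Fix a finite measurable partition of $\mathbb R^d$, let $Z$ be the cell containing $X$, and put $B=\mathbb E\|X-\mathbb E[X\mid Z]\|^2$. Let $A$ be the smallest value of $\mathrm{WSS}$ over $K$-clusterings that are constant on the cells. Then*
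$$A\le W_K+2B+2\sqrt{B\Delta}$$
*holds with $\Delta=W_K$. For every integer $J\ge1$ it also holds with*
$$\Delta=(1+1/J)\,(W_K-W_{K^{J+1}}).$$

The second choice of $\Delta$ is the important one. It splits $W_K$ into a part that disappears when more centers are allowed and a part that remains. Only the first part enters $\Delta$. When seeds are plentiful, only the second part enters $B$: we will show that $\mathbb EB\le\beta W_N+o(1)$ for every fixed $N$.

Write the two parts as $r^2$ and $\sigma^2$, and let $J$ be large. The bound becomes
$$r^2+2\sqrt\beta\,r\sigma+(1+2\beta)\sigma^2,$$
to be compared with $W_K=r^2+\sigma^2$. The factor $\rho(\beta)$ is the largest eigenvalue of this quadratic form.

### 3.2 A Worst-case Distribution

To attain the bound we use many small stars. Each has a hub that is likely to become a seed, and leaves that are individually unlikely to become seeds but together carry almost all of the star's mass. The leaves of a star belong to different clusters of a good clustering, but the hub forces most of them into one cell.

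Fix $t\in(0,1)$, $r=1-t$, $\sigma\ge0$ and an integer $L\ge2$. Let $K\ge L^{2L}$ and $m$ depend on $n$, with $K/m\to0$. Let $q$ be the largest integer with $Lq^{L-1}\le K$, and put
$$G=\lfloor m/\sqrt L\rfloor,\qquad g=\lceil G/q^L\rceil,\qquad \delta=L^{-1/4}.$$
Assume $d>Lq$. Write $\mathbb R^d=\mathbb R^{Lq}\oplus\mathbb R^{d-Lq}$, and let $e_{j,a}$ ($j\le L$, $a\le q$) be the standard basis of the first summand.

Choose words $w^1,\dots,w^G\in\{1,\dots,q\}^L$, using each word at most $g$ times. Choose *tags* $u_1,\dots,u_G$ in the unit ball of the second summand. Star $i$ consists of the hub $h_i$ and the leaves $x_{i1},\dots,x_{iL}$, where
$$z_i=\sum_{j=1}^Le_{j,w^i_j},\qquad h_i=z_i+\sigma u_i,\qquad x_{ij}=h_i-t\,e_{j,w^i_j}.$$
The *star distribution* gives mass $\delta/G$ to each hub and $(1-\delta)/(GL)$ to each leaf. Its support has squared diameter at most $2L+4\sigma^2$, which does not depend on $n$.

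Besides i.i.d. seeds we consider *$D^2$ seeds* (Arthur and Vassilvitskii, 2007). Here $S_1\sim P$, and $S_{i+1}$ has density proportional to $\min_{l\le i}\|x-S_l\|^2$ with respect to $P$. If this function vanishes almost surely, we take $S_{i+1}\sim P$.

**Theorem 5 (Cost on the star distribution)** *Let $R\in[0,1]$, and assume:*

- *(S) Points of different stars are at distance greater than $t$.*
- *(T) The largest number of indices $i$ for which $u_i$ lies in a common open ball of radius $R$ is $o(m/K)$.*

*Then $W_K\le r^2+\sigma^2+L^{-1/4}$. For both i.i.d. seeds and $D^2$ seeds,*
$$\liminf_{n\to\infty}\mathbb EA_K(S)\ge1+t^2+R^2\sigma^2-\varepsilon_L,$$
*where $\varepsilon_L$ depends only on $L,t,\sigma$ and tends to $0$ as $L\to\infty$.*

In the proof of Theorem 2, the tags come from a nearly optimal spherical code. Its minimum distance gives (S). Its near-optimality gives (T): if a fixed fraction of the code lay in a smaller ball, enlarging that ball would produce a better code.

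## 4. Finite Samples, Many Clusters and Other Seeds

### 4.1 Dimension-free Bounds for Finite Samples

**Theorem 6 (Finite sample bounds)** *For all $d$, all $P\in\mathcal P_d$, all $K,J\ge1$ and all $1\le m\le n$,*
$$\mathbb E\,\mathrm{WSS}(f_n)\le\Big(3+\sqrt{6+2/J}\Big)W_K+\frac{K^{J+1}}m+18\sqrt{\frac mn}$$
*and*
$$\mathbb E\,\mathrm{WSS}(f_n)\le\big(5+2\sqrt2\big)W_K+\frac Km+18\sqrt{\frac mn}.$$

These bounds contain no distribution-dependent constant and need no assumption on the cluster sizes.

### 4.2 A Growing Number of Clusters

The first bound approaches $3+\sqrt6$ only when $m$ exceeds a high power of $K$. One might expect $m/K\to\infty$ to suffice, but it does not.

**Theorem 7 (Exact factors for growing $K$)** *Assume that $K\to\infty$, $K/m\to0$, $m/n\to0$ and $d\ge m$. The smallest valid factor is*
$$3+\sqrt6\quad\text{if }\ \frac{\log m}{\log K}\to\infty,\qquad\text{and}\qquad 5+2\sqrt2\quad\text{if }\ \frac{\log m}{\log K}\to1.$$

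### 4.3 Seeds Chosen by the K-means++ Rule

Favoring distant points is the usual remedy for poor random seeds. It does not improve our factors. We state this for seeds drawn from $P$ and cells merged optimally with respect to $P$. This is the situation when $P$ is the uniform distribution on the data set to be clustered.

**Theorem 8 ($D^2$ seeds)** *Theorem 2, Corollary 3 and Theorem 7 remain true if $\mathbb E\,\mathrm{WSS}(f_n)$ in (1) is replaced by $\mathbb EA_K(S)$, where $S$ is a list of $m$ $D^2$ seeds.*

## 5. Relation to Previous Work

### 5.1 Consistency and Dimension

The closest work is Bubeck and von Luxburg (2009). Their Theorems 4 and 6 bound the approximation error through a term $C_1e^{-C_2m}$, where $C_2$ depends on the distribution. Our Theorem 1 shows that this term cannot be made independent of the dimension. Theorem 2 identifies the uniform guarantee that takes its place for $K$-means.

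The loss is not inherent in the $K$-means problem. The exact empirical minimizer has dimension-free excess risk (Biau et al., 2008), and for fixed $K$ there are approximation schemes in arbitrary dimension (Kumar et al., 2004).

### 5.2 Clustering in Two Stages

Constant factors for reclustering a fine clustering are well known (Guha et al., 2003). For $K$-means, Ailon et al. (2009) obtain $2b+4b'(b+1)$ from stages with factors $b$ and $b'$. This gives $16$ for $b=2$ and $b'=1$. Inequalities of the same type appear as the nesting property of Lin et al. (2010). Arutyunova and Röglin (2022) find the exact price of hierarchical clustering for the radius and diameter objectives. Their lower bound, like ours, uses clusters made of words that agree outside one coordinate.

The cost of $D^2$ seeds used directly as centers is studied by Arthur and Vassilvitskii (2007), Wei (2016), Makarychev et al. (2020), Kaplan and Naori (2026) and Reddy (2026). Our quantity is the cost after their cells have been merged into $K$ clusters. We know of no published result that determines its worst case or its dependence on the dimension.

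### 5.3 Origins of the Techniques

That a random point of a cluster doubles its expected cost is standard (Inaba et al., 1994). Bounding sums of nearest neighbor distances by covering or packing numbers goes back at least to Kulkarni and Posner (1995). The averaging of independent copies in Theorem 4 is in the spirit of Maurey's empirical method. The idea of exploiting a small gap between the optimal costs with few and with many centers appears in the coresets of Feldman et al. (2013).

Example 1 adapts an observation of Hall et al. (2005) about nearest neighbor classification of populations with unequal variances. Hubs in high-dimensional data are studied by Radovanović et al. (2010).

## 6. Discussion

For $K$-means, nearest neighbor clustering keeps a guarantee even when its cells do not shrink, and the exact guarantee is determined by spherical codes. Since $\rho$ is strictly increasing, computing the factor for $0<\gamma<\infty$ is equivalent to computing $\beta$. To our knowledge, this coding problem is open.

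The loss comes from using cells, and not from having only $K^m$ candidates. Following Inaba et al. (1994), one can instead label the seeds, average those with equal labels, and assign each point to the nearest average. This also gives $K^m$ candidates. Label the seeds by an optimal clustering. A cluster of mass $p_k$ containing $n_k$ seeds then contributes expected excess cost at most $p_k\,\mathbb E[2/(n_k+1)]\le2/m$, in every dimension. The attraction of cells is that they can be used with any objective function, and our results measure what this generality costs.

Three questions remain open.

- We have determined the factor that holds for all $K$, but not the factor for an individual $K$. For $K=2$ and $d/\log m\to\infty$, our results place it between $2$ and $3+\sqrt6$.
- Theorem 7 does not determine the factor for $m=K^\alpha$ with $1<\alpha<\infty$.
- Our lower bounds do not cover a final step in which individual points are reassigned, such as an iteration of Lloyd's algorithm.

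## Appendix A. All Proofs

### A.1 The Proof of Theorem 1

Put $\omega=\sigma_1^2-\sigma_0^2-\ell^2>0$ and $\eta=\omega/(5\sigma_1^2)$. Write the seeds as $(\ell y_i,\sigma_{y_i}v_i)$ with unit vectors $v_i$. Call a unit vector $u$ *typical* if $|\langle u,v_i\rangle|\le\eta$ for all $i$. The cap bound $\mathbb P(\langle U,v\rangle\ge\eta)\le e^{-(d-1)\eta^2/2}$ (Ball, 1997, Lemma 2.2) shows that $U$ fails to be typical with probability at most
$$\xi:=2me^{-(d-1)\eta^2/2}\to0.$$

The squared distance from $(\ell y,\sigma_yu)$ to seed $i$ is
$$\ell^2(y-y_i)^2+\sigma_y^2+\sigma_{y_i}^2-2\sigma_y\sigma_{y_i}\langle u,v_i\rangle.$$
For either value of $y$, the sum of the first three terms is smaller by at least $\omega$ when $y_i=0$ than when $y_i=1$. For typical $u$, the last term has absolute value at most $2\omega/5$. So every seed on the small sphere is closer than every seed on the large one. Seeds on the same sphere are ranked by $\langle u,v_i\rangle$, independently of $y$.

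Thus $(0,\sigma_0u)$ and $(\ell,\sigma_1u)$ lie in the same cell for typical $u$. For $f\in\mathcal F(S)$ and $\pi_k=\mathbb P(f(X)=k)$, it follows that
$$|\mathbb P(f(X)=k\mid Y=y)-\pi_k|\le\xi,\qquad y=0,1. \tag{3}$$
All error terms below are uniform in $S$ and $f$.

*Part 1.* Let $\bar s(y,y')=\exp(-\sigma_y^2-\sigma_{y'}^2-\ell^2(y-y')^2)$. Then
$$s(X,X')=\bar s(Y,Y')\exp\big(2\sigma_Y\sigma_{Y'}\langle U,U'\rangle\big).$$
Since $\mathbb E\langle U,U'\rangle^2=1/(d-1)$, we have $\mathbb E|s(X,X')-\bar s(Y,Y')|\to0$.

Choose $\ell$ with $2e^{-\ell^2}<\varepsilon$, any admissible radii, and $p$ with $(1-p)e^{-\sigma_0^2}=pe^{-\sigma_1^2}$. The normalized cut of the partition into spheres then tends to $2e^{-\ell^2}/(1+e^{-\ell^2})<\varepsilon$.

On the support we have $s_0\le s\le1$, where $s_0=e^{-\ell^2-4\sigma_1^2}$. If $0<\pi_k\le\varepsilon s_0$ for some $k$, then
$$\frac{\mathrm{cut}(f_k)}{\mathrm{vol}(f_k)}\ge1-\frac{\pi_k^2}{s_0\pi_k}\ge1-\varepsilon.$$
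Otherwise both masses exceed $\varepsilon s_0$. With $\mu=\mathbb E\bar s(Y,Y')>0$, (3) gives
$$\mathrm{cut}(f_k)=\pi_k(1-\pi_k)\mu+o(1),\qquad \mathrm{vol}(f_k)=\pi_k\mu+o(1).$$
Hence $\mathrm{Ncut}(f)=(1-\pi_1)+(1-\pi_2)+o(1)=1+o(1)$.

*Part 2.* Take $\sigma_1=1$, $\sigma_0=p$ and $\ell^2=1-2p^2$, with $p$ small. We have
$$\mathrm{WSS}(f)=\mathbb E\|X-\mathbb EX\|^2-\sum_{k:\pi_k>0}\frac{\|\mathbb E[(X-\mathbb EX)f_k(X)]\|^2}{\pi_k}.$$
The first coordinate of the vector in the numerator has absolute value at most $\pi_k$, and also at most $\xi$ by (3). The remaining part has squared norm at most $\pi_k/(d-1)$, by the Cauchy–Schwarz inequality applied in each unit direction. The sum is therefore $o(1)$, and
$$\mathrm{WSS}(f)=\mathbb E\sigma_Y^2+\ell^2p(1-p)-o(1).$$
The partition into spheres shows that $W_2\le\mathbb E\sigma_Y^2\le p+p^2$. Since $\ell^2p(1-p)/(p+p^2)\to1$ as $p\to0$, a small fixed $p$ proves the claim. ∎

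### A.2 The Proof of Theorem 4

Let $C$ be the point nearest to $X$ in an optimal set of $K$ centers. Put $\bar X=\mathbb E[X\mid Z]$, $\bar C=\mathbb E[C\mid Z]$ and
$$V=\mathbb E\|C-\bar C\|^2,\qquad T=\mathbb E\langle X-\bar X,C-\bar C\rangle=\mathbb E\langle X,C-\bar C\rangle.$$
By the Cauchy–Schwarz inequality, $T\le\sqrt{BV}$.

Given $Z$, let $C_1,\dots,C_J$ be independent draws from the conditional law of $C$, independent also of $X$. Giving each cell its best center is at least as good as giving it a random one. Since $C_1$ and $C$ have the same law,
$$A\le\mathbb E\|X-C_1\|^2=W_K+2\,\mathbb E\langle X,C-C_1\rangle=W_K+2T. \tag{4}$$

We claim that $V-T\le\sqrt{\Delta V}$ for both choices of $\Delta$. We have
$$V-T=\mathbb E\langle X-C,\bar C-C\rangle,$$
so the case $\Delta=W_K$ follows from the Cauchy–Schwarz inequality.

For the other case, let $\Xi=J^{-1}\sum_jC_j-C$. Conditional independence gives
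$$\mathbb E\|\Xi\|^2=(1+1/J)V,\qquad \mathbb E\langle X-C,\Xi\rangle=V-T.$$
For each real $\lambda$, the vector $C+\lambda\Xi$ takes at most $K^{J+1}$ values. Therefore
$$W_{K^{J+1}}\le\mathbb E\|X-C-\lambda\Xi\|^2=W_K-2\lambda(V-T)+\lambda^2(1+1/J)V.$$
As this holds for all $\lambda$, the discriminant gives $(V-T)^2\le\Delta V$. This proves the claim.

Now $V\le T+\sqrt{\Delta V}\le\sqrt V(\sqrt B+\sqrt\Delta)$, so $\sqrt V\le\sqrt B+\sqrt\Delta$. Hence $T\le\sqrt{BV}\le B+\sqrt{B\Delta}$, and (4) completes the proof. ∎

### A.3 Three Lemmas

The first lemma bounds the estimation error.

**Lemma 9** *For $P\in\mathcal P_d$ and $S=(X_1,\dots,X_m)$,*
$$\mathbb EA_K(S)\le\mathbb E\,\mathrm{WSS}(f_n)\le\mathbb EA_K(S)+18\sqrt{m/n}.$$

**Proof** The first inequality holds because $f_n\in\mathcal F(S)$. For the second, translate so that the support contains the origin. All data points and cluster means then lie in the unit ball.

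For the cells $Z_j$, let $p_j=P(Z_j)$ and $\mu_j=\int_{Z_j}x\,dP$, with empirical versions $\hat p_j$ and $\hat\mu_j$. If $f$ has label $k(j)$ on $Z_j$, then
$$\mathrm{WSS}(f)-\mathbb E\|X\|^2=\min_{\|c_k\|\le1}\sum_j\Big(p_j\|c_{k(j)}\|^2-2\langle\mu_j,c_{k(j)}\rangle\Big).$$
The same identity holds for the empirical measure. The two right-hand sides differ by at most
$$\Gamma=\sum_j|\hat p_j-p_j|+2\sum_j\|\hat\mu_j-\mu_j\|,$$
so $\mathrm{WSS}(f_n)\le A_K(S)+2\Gamma$.

Condition on $S$. The $m$ seeds contribute at most $2m/n$ to each of the two sums in $\Gamma$. The other sample points are independent of the cells. By a variance computation, they contribute at most $\sum_j\sqrt{p_j/n}\le\sqrt{m/n}$ to each sum in expectation. Thus $\mathbb E\Gamma\le3(2m/n+\sqrt{m/n})\le9\sqrt{m/n}$. ∎

The second lemma bounds the distance to the seeds. Put $D_0\equiv1$, $D_i(x)=\min_{l\le i}\|x-S_l\|$ for $i\ge1$, and $\phi_i=\int D_i^2\,dP$.

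**Lemma 10** *Let $P\in\mathcal P_d$, let $N,H\ge1$ be integers, and let $0<b\le4$.*

*(a) For i.i.d. seeds, $\mathbb E\phi_m\le2W_N+N/(em)$.*

*(b) For both i.i.d. seeds and $D^2$ seeds, $\mathbb E\phi_m\le bW_N+5/H+NH\,M(d,b)/m$.*

**Proof** (a) Consider a cluster of an optimal $N$-clustering, with mass $p$ and conditional variance $v$. Given that it contains a seed, the first such seed has the law of $P$ conditioned on the cluster. This event therefore contributes at most $2pv$ to $\mathbb E\phi_m$. The event that the cluster contains no seed contributes at most $p(1-p)^m\le1/(em)$. Summing over the clusters gives (a).

(b) For $x$ in the support, let $c(x)$ be the nearest of $N$ optimal centers. Write $x=c(x)+a(x)u(x)$, with $a(x)\in[0,1]$ and $\|u(x)\|=1$, using a fixed unit vector when $a(x)=0$. Divide $[0,1]$ into $H$ intervals of equal length. The *type* of $x$ consists of $c(x)$ and the interval containing $a(x)^2$. There are at most $NH$ types.

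Say that $y$ *covers* $x$ if they have the same type and $\|u(x)-u(y)\|^2\le b$. In this case $(a(x)-a(y))^2\le|a(x)^2-a(y)^2|\le1/H$ and $a(x)a(y)\le a(x)^2+1/H$. Hence
$$\|x-y\|^2=(a(x)-a(y))^2+a(x)a(y)\|u(x)-u(y)\|^2\le b\,a(x)^2+5/H.$$
The points covered by some seed thus contribute at most $bW_N+5/H$ to $\phi_m$.

Let $\Omega_i$ be the set of support points covered by none of $S_1,\dots,S_i$. The seeds $S_{i+1}\in\Omega_i$ of any one type have directions at pairwise squared distance greater than $b$. So the event $S_{i+1}\in\Omega_i$ occurs for at most $NH\,M(d,b)$ indices $i$.

On the other hand, $D_i\le1$ on the support and $\phi_i\le1$. Under either sampling rule, for $0\le i<m$,
$$\mathbb P(S_{i+1}\in\Omega_i)\ge\mathbb E\int_{\Omega_i}D_i^2\,dP\ge\mathbb E\int_{\Omega_m}D_m^2\,dP.$$
Summing over $i$ bounds the expected contribution of $\Omega_m$ by $NH\,M(d,b)/m$. ∎

The third lemma combines such bounds with Theorem 4. Write $\rho_J(b)=1+b+\sqrt{b^2+(1+1/J)b}$.

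**Lemma 11** *Let $b>0$, $\eta\ge0$, and let $S$ be any random list of $m$ seeds.*

*(a) If $\mathbb E\phi_m\le bW_{K^{J+1}}+\eta$, then $\mathbb EA_K(S)\le\rho_J(b)W_K+(1+\sqrt{1+2/b})\,\eta$.*

*(b) If $\mathbb E\phi_m\le bW_K+\eta$, then $\mathbb EA_K(S)\le(1+2b+2\sqrt b)W_K+(2+1/\sqrt b)\,\eta$.*

**Proof** The Voronoi partition has $B\le\phi_m$, since the mean of a cell is at least as good a center as its seed. For every $\lambda>0$, Theorem 4 therefore gives
$$\mathbb EA_K(S)\le W_K+(2+\lambda)\mathbb E\phi_m+\Delta/\lambda.$$
For (a), put $\kappa=1+1/J\le2$, $\Delta=\kappa(W_K-W_{K^{J+1}})$ and $\lambda=\sqrt{1+\kappa/b}-1$. Then $b(2+\lambda)=\kappa/\lambda$, so the terms in $W_{K^{J+1}}$ cancel. The coefficient of $W_K$ is $1+b(2+\lambda)=\rho_J(b)$. For (b), take $\Delta=W_K$ and $\lambda=1/\sqrt b$. ∎

### A.4 The Proof of Theorem 5

Since $K\ge L^{2L}$, we have $q\ge L^2$. By the maximality of $q$,
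$$K<L(q+1)^{L-1}\le e^{1/L}Lq^{L-1}\le2Lq^{L-1}.$$
Together with $K=o(G)$, this gives
$$Kg/G\le K/q^L+K/G\le2/L+o(1). \tag{5}$$

*The optimal cost.* The vectors $z_i-e_{j,w^i_j}$ encode words with one letter erased, so there are at most $Lq^{L-1}\le K$ of them. Each leaf has squared distance at most $r^2+\sigma^2$ from one of these vectors. Each hub has squared distance at most $1+\sigma^2$ from one of them. Hence $W_K\le r^2+\sigma^2+\delta$, and also $W_K\le1+\sigma^2$.

*Most hubs are seeds.* With i.i.d. seeds, a given hub is missed with probability at most $e^{-\delta m/G}\le e^{-L^{1/4}}$.

For $D^2$ seeds, let $m'=\lfloor m/2\rfloor$. Rescale the distribution by the constant $(2L+4\sigma^2)^{-1/2}$, which does not affect the sampling rule. Apply Lemma 10(b) with $N=K$, $H=\lceil\sqrt{m/K}\rceil$ and $b=4$, noting that $M(d,4)=1$. In the original scale this gives
$$\mathbb E\phi_{m'}\le4(1+\sigma^2)+o(1).$$
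By (S), a hub that has not been drawn is at distance at least $t$ from all seeds. If $\phi_{m'}\le L^{1/8}$, such a hub is drawn in each later step with probability at least $\delta t^2/(GL^{1/8})$. There are at least $m/2$ later steps. By Markov's inequality, a given hub is therefore missed with probability at most
$$4(1+\sigma^2)L^{-1/8}+\exp(-t^2L^{1/8}/2)+o(1).$$

*Most leaves follow their hub.* Call a leaf *captured* if its hub is a seed and the leaf itself is not. A leaf is at distance $t$ from its hub, $\sqrt2\,t$ from the other leaves of its star, and more than $t$ from all other support points. So a captured leaf lies in the same cell as its hub.

Let $\theta_i$ be the fraction of captured leaves in star $i$, and let $\Theta=\sum_i\theta_i$. At most $m$ leaves are seeds, so $\Theta$ is at least the number of hubs drawn minus $m/L$. Since $m/(GL)\to L^{-1/2}$, under both rules
$$\liminf_{n\to\infty}\mathbb E\Theta/G\ge1-\varepsilon'_L, \tag{6}$$
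where $\varepsilon_L'$ depends only on $L,t,\sigma$ and tends to $0$ as $L\to\infty$.

*The cost of one star.* Take any $f\in\mathcal F(S)$ and any centers $c_1,\dots,c_K$. Put $a_i=\|h_i-c_{f(h_i)}\|$. The directions from a hub to its leaves are orthonormal, so those of its captured leaves sum to a vector of norm $\sqrt{\theta_iL}$. Expanding the squares gives
$$\begin{aligned}
\frac1L\sum_{j:\ x_{ij}\text{ captured}}\|x_{ij}-c_{f(x_{ij})}\|^2
&\ge\theta_i(a_i^2+t^2)-2ta_i\sqrt{\theta_i/L}\\
&\ge(1-L^{-1/2})\,\theta_ia_i^2+\theta_it^2-L^{-1/2}.
\end{aligned} \tag{7}$$

*The hubs are far from their centers.* Write $c_k=c_k'+c_k''$ according to the two summands of $\mathbb R^d$. Let $I_k=\{i:f(h_i)=k\}$ and $\Theta_k=\sum_{i\in I_k}\theta_i$.

Distinct words give $\|z_i-z_l\|^2\ge2$, and each word has total weight at most $g$. If $\Theta_k>0$, the pairwise formula for the variance yields
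$$\sum_{i\in I_k}\theta_i\|z_i-c_k'\|^2\ge\frac1{2\Theta_k}\sum_{i,l\in I_k}\theta_i\theta_l\|z_i-z_l\|^2\ge\Theta_k-g.$$
The resulting bound is trivial if $\Theta_k=0$.

By (T), all but $K\cdot o(m/K)=o(G)$ indices satisfy $\|\sigma u_i-c''_{f(h_i)}\|\ge\sigma R$. Adding the two components,
$$\sum_i\theta_ia_i^2\ge(1+R^2\sigma^2)\Theta-Kg-o(G), \tag{8}$$
uniformly in the seeds, the clustering and the centers.

Finally, multiply (7) by $(1-\delta)/G$, sum over $i$, and use (5) and (8). This gives
$$A_K(S)\ge(1-\delta)(1-L^{-1/2})(1+t^2+R^2\sigma^2)\frac\Theta G-\frac2L-\frac1{\sqrt L}-o(1).$$
Taking expectations and applying (6) proves the theorem. ∎

### A.5 The Proof of Theorem 2

By Lemma 9 it suffices to treat $\mathbb EA_K(S)$. We do so for both sampling rules at once.

#### A.5.1 Upper Bound

Fix $b\in(\beta,4]$ and integers $J,H\ge1$. Since $M(d,\cdot)$ is nonincreasing, $M(d,b)=o(m)$. Apply Lemma 10(b) with $N=K^{J+1}$, and then Lemma 11(a). As $W_K\le1$,
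$$\limsup_n\ \sup_{P\in\mathcal P_d}\big(\mathbb EA_K(S)-\rho(\beta)W_K\big)\le\rho_J(b)-\rho(\beta)+\frac{5(1+\sqrt{1+2/b})}H.$$
Let $H\to\infty$, then $J\to\infty$, and then $b\downarrow\beta$.

#### A.5.2 Lower Bound

There is nothing to prove if $\beta=0$. Otherwise, given $\rho<\rho(\beta)$, choose $0<b<b'<\beta$ and $R>0$ such that
$$R^2<b/\beta\qquad\text{and}\qquad R^2\rho(b)>\rho.$$

*The parameters.* The matrix
$$\begin{pmatrix}1&\sqrt b\\ \sqrt b&1+2b\end{pmatrix}$$
has largest eigenvalue $\rho(b)$, with an eigenvector $(r,\sigma)$ whose entries are positive. Put $t=\sqrt b\,\sigma$, and scale the eigenvector so that $r+t=1$. Then
$$1+t^2+R^2\sigma^2\ge R^2\big((r+t)^2+t^2+\sigma^2\big)=R^2\rho(b)(r^2+\sigma^2). \tag{9}$$

Since $b'<\beta$, there are $c>0$ and a subsequence along which $M(d,b')\ge cm$. We restrict attention to this subsequence, on which necessarily $d\to\infty$. By (9), we can fix $L$ so large that $L^{-1/2}\le c/2$ and
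$$1+t^2+R^2\sigma^2-\varepsilon_L>\rho\,(r^2+\sigma^2+L^{-1/4}). \tag{10}$$
Set $K_0=L^{2L}$ and fix $K\ge K_0$. Then $q$ is fixed as well.

*The tags.* Take at least $cm$ unit vectors in $\mathbb R^d$ with pairwise squared distances greater than $b'$. Select the $Lq$ coordinates with the smallest mean square over this code. On these coordinates the code vectors have average squared norm at most $Lq/d$, so at least half of them have squared norm at most $2Lq/d$ there.

Keep $G\le cm/2$ of these vectors and delete the selected coordinates. Squared distances decrease by at most $8Lq/d$. For large $n$ we obtain tags in the unit ball of $\mathbb R^{d-Lq}$ with pairwise squared distances greater than $b$. Points of different stars then have squared distance greater than $b\sigma^2=t^2$, which is (S).

To check (T), consider the tags in a ball with center $y$ and radius $R$. The map
$$u\mapsto R^{-1}\Big(u-y,\ \sqrt{R^2-\|u-y\|^2}\Big)$$
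sends them to unit vectors in dimension at most $d$, with pairwise squared distances greater than $b/R^2$. Since $b/R^2>\beta$, their number is at most $M(d,b/R^2)=o(m)$. As $K$ is fixed, (T) holds.

*Conclusion.* By Theorem 5 and (10), $\liminf(\mathbb EA_K(S)-\rho W_K)>0$ along the subsequence. Rescaling by $(2L+4\sigma^2)^{-1/2}$ puts the distribution in $\mathcal P_d$ and divides this gap by a constant. So $\rho$ is not valid. ∎

### A.6 The Proof of Corollary 3

For fixed $0<b<2$ and $d\to\infty$,
$$-\tfrac12\log(b-b^2/4)-o(1)\le\frac{\log M(d,b)}d\le-\tfrac12\log(b/2)+o(1).$$
The left side is the Chabauty–Shannon–Wyner bound, and the right side is due to Rankin (1955). See Conway and Sloane (1999, Chapter 1), where codes are described by the angle $\theta$ with $b=2-2\cos\theta$.

If $\gamma<\infty$, then $d\to\infty$ and $m=e^{(\gamma+o(1))d}$. Thus $M(d,b)/m\to\infty$ if $b-b^2/4<e^{-2\gamma}$, and $M(d,b)/m\to0$ if $b>2e^{-2\gamma}$. Together with $\beta\le2$, this gives the stated bounds. If $\gamma=\infty$, the volume bound $M(d,b)\le(1+2/\sqrt b)^d=m^{o(1)}$ gives $\beta=0$.

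If $d$ is not $o(\log m)$, then $(\log m)/d$ has a finite limit along a subsequence. Along it, $M(d,b)/m\to\infty$ for some $b>0$, so $\beta>0$. The remaining assertions follow from Theorem 2. ∎

### A.7 The Proofs of Theorems 6, 7 and 8

**Theorem 6.** Apply Lemma 10(a) with $N=K^{J+1}$ and with $N=K$, respectively. Then use the corresponding part of Lemma 11 with $b=2$ and $\eta=N/(em)$. The coefficients of $\eta$ are $1+\sqrt2$ and $2+1/\sqrt2$, both smaller than $e$. Lemma 9 supplies the last term. ∎

**Theorem 7.** We again treat $\mathbb EA_K(S)$ under both sampling rules.

For the upper bounds, fix $b\in(2,4]$, so that $M(d,b)$ is bounded by (2). Since $K=o(m)$, Lemmas 10(b) and 11(b), with $H\to\infty$ after $n\to\infty$, show that $1+2b+2\sqrt b$ is valid. If $\log m/\log K\to\infty$, then $K^{J+1}=o(m)$ for every fixed $J$, and Lemma 11(a) shows in the same way that $\rho_J(b)$ is valid. Because $W_K\le1$, a limit of valid factors is valid. Letting $b\downarrow2$ and $J\to\infty$ gives $5+2\sqrt2$ and $3+\sqrt6$.

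For the lower bounds, note that for fixed $L$ and large $n$ we have $K\ge L^{2L}$ and $Lq+G\le K+m/\sqrt L\le d$.

First let $\rho<3+\sqrt6$. Choose $b<2$ and $R<1$ with $R^2\rho(b)>\rho$. Take $r,t,\sigma$ as in Section A.5.2, and take $L$ satisfying (10). Let the tags be orthonormal. Condition (S) holds because $2\sigma^2>t^2$. The lifting map of Section A.5.2 sends the tags in a ball of radius $R$ to unit vectors at squared distances at least $2/R^2>2$. By (2), their number is bounded, which gives (T). Theorem 5 and rescaling show that $\rho$ is not valid.

Now let $\log m/\log K\to1$ and $\rho<5+2\sqrt2$. Take $\sigma=R=0$, so that (T) is vacuous. With $r=1-t$,
$$\frac{1+t^2}{r^2}=(1+t/r)^2+(t/r)^2\longrightarrow5+2\sqrt2\qquad\text{as } t/r\uparrow\sqrt2.$$
We can therefore choose $t<\sqrt2\,r$, and then $L$, so that (10) holds.

For large $n$ we have $q^L\ge(K/(2L))^{L/(L-1)}\ge m$, so $g=1$ and all words are distinct. Consider points of two different stars, and a position $j$ at which their words differ. In block $j$ the two points are multiples of different basis vectors, with coefficients at least $r$. Their squared distance is thus at least $2r^2>t^2$, which is (S). Theorem 5 and rescaling again show that $\rho$ is not valid. ∎

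**Theorem 8.** The proofs of Theorems 2 and 7 were given for $\mathbb EA_K(S)$ under both sampling rules. Corollary 3 uses only Theorem 2 and bounds on $M(d,b)$. ∎
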